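\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Nmax}{N_{\max}}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\qh}{\hat q}
\newcommand{\qt}{\tilde q}
\newcommand{\G}{\mathcal G}
\allowdisplaybreaks

\title{The Exact Asymptotic Bayes Regret of\\ Cross-Epoch Rollout Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cross-epoch rollout allocation divides one generation budget among $M$ prompts and $K$ epochs of RL post-training. Each prompt has a saturating utility governed by its reward variance. The guarantees for the CERO scheduler of Zong et al.\ have a per-prompt regret term of order $K^{-1/2}$, and they either take the variances as given or leave the estimation error in the bound. We determine the optimal regret when the variances must be learned from the allocated rollouts. Suppose the success probabilities are drawn from a positive continuous density, such as any Beta prior, and the number of prompts is at least the per-prompt budget $T=\Theta(K)$. Then the optimal expected regret per prompt is $(\kappa+o(1))\log^2T/T$ for an explicit constant $\kappa$. A scheduler that does not know the prior, and never exceeds the budget, attains this constant. For every $M$, the same scheduler has per-prompt regret $O(K^{-2/3})$ uniformly over fixed instances. It also satisfies a pathwise bound that is quadratic in the score error and charges drift by its range.
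\end{abstract}

\section{Introduction}
Group-based RL methods such as GRPO \citep{shao} learn from differences among the rewards of several rollouts of one prompt. A prompt that is always solved, or never solved, produces no such differences. \citet{cero} therefore proposed to manage the rollouts of a whole training run as a single resource. In their model, $n$ rollouts of a prompt with success probability $p$ are worth $1-e^{-\eta qn}$, where the score $q$ stands for the reward variance $p(1-p)$. Their scheduler, CERO, estimates $q$ from a Beta posterior and updates dual prices by online gradient descent.

Their main theorem gives $O(\sqrt K)$ regret over $K$ epochs when the scores are fixed and known. They list posterior updates and policy-induced drift as outside its scope. A sequel \citep{sequel} enforces the budget exactly and scales $\eta$ with the budget. It bounds the per-prompt regret by a $K^{-1/2}$ term, plus the mean absolute score error, plus the total variation of the true scores. Its calibration result for the score concerns a fixed, nonadaptive sample size. This leaves a real gap, because a prompt that looks uninformative stops being sampled, and its estimate then stops improving. How much utility must be lost when the scores are learned from the very rollouts being allocated?

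We answer this question in the Bayesian model that underlies CERO. Our scheduler, OCRA (optimistic clearing-price rollout allocation), replaces the posterior mean by an upper confidence score. In place of gradient steps, it uses the price at which the prompts demand exactly one epoch's share of the budget.

We make three contributions. First, with $T$ the budget per prompt and $M\ge T$, OCRA has expected regret $(\kappa+o(1))\log^2T/T$ per prompt, including the cost of learning. No policy achieves a smaller constant (Theorem~\ref{thm:main}). Second, without a prior and for every $M$, we improve all three terms of the sequel's bound in the model of \citet{cero}. With learned scores this gives regret $O(K^{-2/3})$ per prompt, plus a drift term (Theorem~\ref{thm:path}). Third, we show that the change of score matters: with the posterior-mean score, the same allocation rule loses a constant amount per prompt (Proposition~\ref{prop:mean}).

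\subsection{Related Works}
\paragraph{RL Rollout Optimization} Several methods redistribute the budget of one batch, using estimated task value \citep{li}, gradient variance \citep{nguyen}, or the chance of a correct response \citep{wang}. The cross-epoch model, its utility and its benchmarks are due to \citet{cero} and \citet{sequel}. The latter has the strongest guarantee for this model that we know of, and Section~\ref{sec:guarantee} compares with it directly.

\paragraph{Online Resource Allocation} Fenchel-dual methods give square-root regret for concave objectives of cumulative allocations \citep{ad15,balseiro}. Re-solving gives logarithmic regret under a growth condition \citep{ma}. In these models the value of a request is seen before it is served. Here a prompt reveals information only when it receives budget.

\paragraph{Bandit Learning} The closest ancestor of our main theorem is \citet{lai}. He obtained a $\log^2$ law with an exact constant for the Bayes regret of the classical bandit, using horizon-dependent Kullback--Leibler confidence bounds. We borrow that type of index and the integration of a change-of-measure bound against the prior. We also use the peeling argument of \citet{gc}, and vanishing exploration bonuses as in \citet{moss} and \citet{mg}. Optimistic re-solving for concave rewards appears in \citet{ad14}, with square-root rates; rotting bandits have similar worst-case rates \citep{seznec}. \citet{bp} prove an $O(\log^2T/T)$ bound for strongly convex objectives whose optimum is bounded away from the boundary. Neither condition holds here, and our constant comes entirely from prompts near the boundary. What is new is the exploration level suited to that boundary, the resulting constant, and the control of a price that depends on all the adaptively sampled prompts.

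\section{Problem Formulation}
There are $M$ prompts, $K$ epochs, and integers $1\le N<\Nmax$. In epoch $k$, prompt $i$ receives $N_{i,k}\in\{0,\dots,\Nmax\}$ rollouts, chosen using earlier rewards. The total may never exceed $B=KMN$. Write
\[
T=KN\ge2,\qquad \rho=\Nmax/N,\qquad n_{i,k}=\sum_{j\le k}N_{i,j}.
\]
Each rollout of prompt $i$ returns an independent Bernoulli$(p_i)$ reward, and $q_i=p_i(1-p_i)$. With $U(q,n)=1-e^{-\eta qn}$, a policy earns $\ALG=\sum_iU(q_i,n_{i,K})$. Let $\OPT$ be the largest value of a feasible allocation when the $q_i$ are known, and let $\Reg=\OPT-\ALG$.

Since $\Reg\le M$ always, a rate in $K$ must be stated on a definite scale. Following \citet{sequel}, we set $\eta=a/T$ for a fixed $a>0$, so that the value of uniform allocation does not depend on $K$. The parameters $a,N,\Nmax$ are fixed throughout.

Theorem~\ref{thm:path} also allows success probabilities $p_{k,i}$, and hence scores $q_{k,i}$, that change with the epoch. As in \citet{sequel}, an allocation is then worth $\sum_{i,k}[U(q_{k,i},n_{i,k})-U(q_{k,i},n_{i,k-1})]$, and $\OPT$ is computed on the realized score path.

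\subsection{Problem Reformulation}
Measure allocations in units of $T$ and put $f(q,u)=1-e^{-aqu}$, so that $U(q,n)=f(q,n/T)$. At a budget price $\mu>0$, the \emph{demand} of a prompt is
\[
\xi(q,\mu)=\arg\max_{0\le u\le\rho}\{f(q,u)-a\mu u\}=\min\Big\{\rho,\ \frac{\log_+(q/\mu)}{aq}\Big\},\qquad \xi(0,\mu)=0,
\]
where $\log_+=\max\{\log,0\}$. Thus the price is also an admission threshold: prompts with $q\le\mu$ demand nothing.

In the \emph{Bayesian model}, the $p_i$ are independent with a density $\pi$ that is positive and continuous on $(0,1)$. The mean demand $\E\,\xi(q_1,\mu)$ decreases continuously and strictly from $\rho$ to $0$ as $\mu$ runs over $(0,1/4]$. Define $\mu_*\in(0,1/4)$ and $p_*\in(0,1/2)$ by
\[
\E\,\xi(q_1,\mu_*)=1,\qquad p_*(1-p_*)=\mu_*,
\]
and set
\begin{equation}\label{eq:kappa}
\kappa=\frac a3\,\mu_*\sqrt{1-4\mu_*}\,\big[\pi(p_*)+\pi(1-p_*)\big].
\end{equation}

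\section{Informativeness Score Design}
Let $\kl$ be the Bernoulli relative entropy, and put $m=T^{2/3}$. For $s\ge0$, define the exploration level
\[
\ell(s)=\tfrac32w+\log(1+w),\qquad w=\log_+\frac{m}{s+1}.
\]
Suppose a prompt has had $n\ge1$ rollouts, and let $s$ be the smaller of its numbers of successes and failures. Its \emph{optimistic score} is
\begin{equation}\label{eq:score}
\qh(n)=\bar p(1-\bar p),\qquad \bar p=\max\big\{t\in[s/n,1/2]:\ n\kl(s/n,t)\le\ell(s)\big\}.
\end{equation}
We set $\qh(0)=1/4$. The score lies in $(0,1/4]$ and uses the same two counts as a Beta posterior.

\subsection{Theoretical Motivation}
The following heuristic explains $\ell$ and $\kappa$; the proofs do not rely on it. Take a prompt with $p=p_*-x$. If it lay a comparable distance above the threshold, it would deserve about $xT$ rollouts, and dropping it would cost about $x^2$. Telling the two cases apart takes about $x^{-2}$ rollouts, at a total cost of about $1/(Tx)$. The right error probability is therefore about $1/(Tx^3)$. At $s\approx x^{-2}$, this is roughly $e^{-\ell(s)}$.

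Such a test needs $2\mu_*x^{-2}\log(Tx^3)$ rollouts, each losing $a(1-2p_*)x/T$. Averaging over $x$ gives \eqref{eq:kappa}, because
\begin{equation}\label{eq:integral}
\int_0^1\frac{\log_+(Tx^3)}{x}\,dx=\frac{\log^2T}{6}.
\end{equation}
In the classical bandit, dropping a slightly better arm costs $x$ rather than $x^2$, and $Tx^2$ takes the place of $Tx^3$.

\section{Online Rollout Allocation Algorithm}
OCRA is given in Algorithm~\ref{alg}. It does not use $\pi$ and has no step sizes.

\paragraph{Clearing price.} In each epoch OCRA solves one monotone equation for the price. A solution exists because total demand is continuous, equals $\rho M$ at small prices, and vanishes at the price $1/4$.

\paragraph{Budget control.} Fractional demands are accumulated and then rounded down. Hence $0\le N_{i,k}\le\Nmax$, and at most $kMN$ rollouts are used in the first $k$ epochs. Let $\bar u_i=K^{-1}\sum_ku_{i,k}$. Each prompt loses less than one rollout to rounding, so for all $q\in[0,1/4]$,
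\begin{equation}\label{eq:round}
\sum_i\bar u_i=M,\qquad f(q,n_{i,K}/T)\ge f(q,\bar u_i)-\frac a{4T}.
\end{equation}

\begin{algorithm}[h]
\caption{Optimistic Clearing-Price Rollout Allocation (OCRA)}\label{alg}
\begin{algorithmic}[1]
\State Set $n_{i,0}=0$ for all $i$.
\For{$k=1$ to $K$}
\State Compute $\qh_{k,i}=\qh_i(n_{i,k-1})$ from \eqref{eq:score} for each prompt $i$.
\State Find $\mu_k\in(0,1/4)$ with $\sum_i\xi(\qh_{k,i},\mu_k)=M$, and set $u_{i,k}=\xi(\qh_{k,i},\mu_k)$.
\State Set $n_{i,k}=\lfloor N\sum_{j\le k}u_{i,j}\rfloor$.
\State Generate $n_{i,k}-n_{i,k-1}$ rollouts of each prompt $i$ and record their rewards.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Guarantee}\label{sec:guarantee}
\begin{theorem}[main result]\label{thm:main}
In the Bayesian model, let $K\to\infty$ with $M\ge T$. Then OCRA satisfies
\[
\frac{\E\Reg}{M}\le(\kappa+o(1))\frac{\log^2T}{T},
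\]
and every policy satisfies
\[
\frac{\E\Reg}{M}\ge(\kappa-o(1))\frac{\log^2T}{T}.
\]
The $o(1)$ terms are uniform in $M$ and in the policy. The lower bound holds even for policies that know $\pi$ and choose rollouts one at a time, subject only to the budget $B$ and a limit of $K\Nmax$ per prompt.
\end{theorem}

For the $\mathrm{Beta}(1,1)$ prior of \citet{cero}, the constant is $\kappa=\frac{2a}{3}\mu_*\sqrt{1-4\mu_*}$. The condition $M\ge T$ reflects practice: the experiments of \citet{sequel} use thousands of prompts and about $30$ responses per prompt. The next result needs neither this condition nor a prior.

\begin{theorem}[every instance, with drift]\label{thm:path}
Let $M\ge1$. For each $i$, let $I_i\subseteq[0,1/4]$ be a closed interval of length $\omega_i$ containing $q_{1,i},\dots,q_{K,i}$. Put $\Omega=\min\{\max_i\omega_i,\ \frac\rho M\sum_i\omega_i\}$.

(i) Run Algorithm~\ref{alg} with arbitrary scores $\qh_{k,i}\in(0,1/4]$. On every path, and for every choice of $\qt_{k,i}\in I_i$,
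\[
\frac{\Reg}{M}\le\frac a{4T}+\frac1{KM}\sum_{i,k}\min\Big\{a\rho\,|\qh_{k,i}-\qt_{k,i}|,\ \frac{e^{a\rho/4}}2\Big(\frac{\qh_{k,i}}{\qt_{k,i}}-1\Big)^2\Big\}+2a\Omega,
\]
where the second entry of the minimum is $+\infty$ if $\qt_{k,i}=0$.

(ii) Suppose that $p_{k,i}$ depends arbitrarily on the past but stays in a deterministic interval $[p_i^-,p_i^+]$, unknown to the scheduler. Let $I_i$ be the image of this interval under $p\mapsto p(1-p)$. Then OCRA satisfies
\[
\E\Reg/M\le CT^{-2/3}+2a\Omega,
\]
where $C$ depends only on $a,N,\Nmax$.
\end{theorem}

In the present model, the bound of \citet{sequel} reads
\[
\Reg/M\le c_0K^{-1/2}+2a\rho\,\bar e+a(1+\rho)V_K .
\]
Here $c_0\ge a\rho/4$, $\bar e$ is the mean absolute score error, and $V_K=\sum_k\max_i|q_{k+1,i}-q_{k,i}|$. (They measure the error after each epoch's feedback, and we measure it before.) Take $\qt_{k,i}=q_{k,i}$ and the shortest intervals $I_i$ in part (i). The first term drops to $O(1/K)$, the second becomes quadratic for small relative errors, and $2a\Omega\le a(1+\rho)V_K$.

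With fixed known scores, the setting of the theorem of \citet{cero}, part (i) gives $\Reg\le aM/(4T)$. That case can also be solved exactly by marginal allocation \citep{fox}, so the substance of our results lies in learning the scores. For that purpose the posterior mean does not suffice.

\begin{proposition}\label{prop:mean}
In the setting of Theorem~\ref{thm:main}, run Algorithm~\ref{alg} with the posterior-mean score $(S+1)(n-S+1)/((n+2)(n+3))$, where $S$ counts the successes in $n$ rollouts. Then $\liminf\E\Reg/M>0$.
\end{proposition}

\section{Conclusion}
For a large pool of prompts drawn from a prior, the cost of learning in cross-epoch rollout allocation is asymptotically $\kappa\log^2T/T$ per prompt. To leading order, all of it is spent on rejecting prompts just below the admission threshold. An optimistic score and a clearing price attain this cost without knowledge of the prior.

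\paragraph{Limitations.} The exact constant is proved for stationary success probabilities and $M\ge T$. The error terms in the proof are smaller than the leading term only by powers of $\log T$. We do not treat the aggregate per-epoch capacity of \citet{sequel}, and we do not claim that Theorem~\ref{thm:path} is tight. All results concern the surrogate utility, and we report no training experiments.

\begin{thebibliography}{99}\small
\bibitem[Agrawal and Devanur(2014)]{ad14} S. Agrawal and N. Devanur. Bandits with concave rewards and convex knapsacks. \emph{EC}, 2014.
\bibitem[Agrawal and Devanur(2015)]{ad15} S. Agrawal and N. Devanur. Fast algorithms for online stochastic convex programming. \emph{SODA}, 2015.
\bibitem[Audibert and Bubeck(2009)]{moss} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. \emph{COLT}, 2009.
\bibitem[Balseiro et al.(2020)]{balseiro} S. Balseiro, H. Lu, and V. Mirrokni. Regularized online allocation problems: Fairness and beyond. arXiv:2007.00514.
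\bibitem[Berthet and Perchet(2017)]{bp} Q. Berthet and V. Perchet. Fast rates for bandit optimization with upper-confidence Frank-Wolfe. arXiv:1702.06917.
\bibitem[Fox(1966)]{fox} B. Fox. Discrete optimization via marginal analysis. \emph{Management Science} 13, 1966.
\bibitem[Garivier and Capp\'e(2011)]{gc} A. Garivier and O. Capp\'e. The KL-UCB algorithm for bounded stochastic bandits and beyond. \emph{COLT}, 2011.
\bibitem[Hoeffding(1963)]{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{JASA} 58, 1963.
\bibitem[Kaufmann et al.(2016)]{kcg} E. Kaufmann, O. Capp\'e, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. \emph{JMLR} 17, 2016.
\bibitem[Lai(1987)]{lai} T. L. Lai. Adaptive treatment allocation and the multi-armed bandit problem. \emph{Annals of Statistics} 15, 1987.
\bibitem[Li et al.(2025)]{li} Z. Li et al. Knapsack RL: Unlocking exploration of LLMs via optimizing budget allocation. arXiv preprint, 2025.
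\bibitem[Ma et al.(2022)]{ma} W. Ma, Y. Cao, D. H. K. Tsang, and D. Xia. Optimal regularized online allocation by adaptive re-solving. arXiv:2209.00399.
\bibitem[Massart(1990)]{massart} P. Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability} 18, 1990.
\bibitem[M\'enard and Garivier(2017)]{mg} P. M\'enard and A. Garivier. A minimax and asymptotically optimal algorithm for stochastic bandits. \emph{ALT}, 2017.
\bibitem[Nguyen et al.(2026)]{nguyen} H. T. Nguyen et al. Adaptive rollout allocation for online reinforcement learning with verifiable rewards. arXiv:2602.01601.
\bibitem[Seznec et al.(2019)]{seznec} J. Seznec, A. Locatelli, A. Carpentier, A. Lazaric, and M. Valko. Rotting bandits are not harder than stochastic ones. \emph{AISTATS}, 2019.
\bibitem[Shao et al.(2024)]{shao} Z. Shao et al. DeepSeekMath: Pushing the limits of mathematical reasoning in open language models. arXiv:2402.03300.
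\bibitem[Wang et al.(2026)]{wang} T. Wang, S. Li, Y. Sun, D. Ding, and E. Dobriban. Where to spend rollouts: Hit-utility optimal rollout allocation for group-based RLVR. arXiv:2605.07114.
\bibitem[Zong et al.(2026a)]{cero} Y. Zong, Y. Wang, and J. Jiang. Cross-epoch adaptive rollout optimization for RL post-training. arXiv:2606.05606.
\bibitem[Zong et al.(2026b)]{sequel} Y. Zong, Y. Wang, X. Hu, J. Jiang, and Z.-J. M. Shen. CERO: Where and when to allocate rollouts for RL post-training. arXiv:2610.09679.
\end{thebibliography}

\appendix
\section{Proof of Theorem~\ref{thm:main}}
Write $L=\log T$ and take $T$ large. Positive constants $c,C$ depend only on $a,N,\Nmax,\pi$ and may change from line to line. Constants $C_\gamma$ may also depend on a parameter $\gamma\in(0,1/10)$, which is sent to zero after $T\to\infty$. Angle brackets $\langle\cdot\rangle$ denote an average over the prompts. We draw an infinite reward stream for each prompt in advance, and let $S_i(n)$ count its first $n$ rewards that equal one. Then $\qh_i(n)$ is defined for all $n$.

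We use two standard inequalities for the partial sums $S(n)$ of independent Bernoulli$(p)$ variables. The first is $\Pp(\max_{n\le t}|S(n)-np|\ge v)\le2e^{-2v^2/t}$ \citep{hoeffding}. The second is the maximal Chernoff bound
\begin{equation}\label{eq:chernoff}
\Pp\big(\exists n\ge t:\ S(n)/n\le p,\ \kl(S(n)/n,p)\ge v\big)\le e^{-tv},
\end{equation}
together with its mirror image. It is Ville's inequality for the likelihood ratio of $r$ against $p$, where $r\le p$ solves $\kl(r,p)=v$. We also note that $\ell$ is nonincreasing, vanishes for $s\ge m$, and satisfies
\begin{equation}\label{eq:ell}
\ell(s)\le\min\big\{2L,\ 5\sqrt{m/(s+1)}\big\}.
\end{equation}
The following lemma is proved in Appendix~\ref{app:lemma}.

\begin{lemma}[underestimation]\label{lem:under}
Suppose every reward of a prompt has conditional mean in $[p,1-p]$, where $p\le1/2$. For an absolute constant $C$ and all $z\in(0,1)$,
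\[
\Pp\big(\exists n:\ \qh(n)<(1-z)\,p(1-p)\big)\le\frac{C}{Tz^3}.
\]
\end{lemma}

Steps 1--3 bound the errors in the price and the allocation. Steps 4 and 5 prove the upper bound, and Step 6 proves the lower bound.

\paragraph{Step 1: Demand and concentration.}
On $[0,1/4]\times[\mu_*/2,1/4]$ the function $\xi$ is Lipschitz, and
\begin{equation}\label{eq:xi}
c(q-\mu)_+\le\xi(q,\mu)\le C(q-\mu)_+ .
\end{equation}
The lower bound holds for all $\mu>0$. Put $\Psi(\mu)=\E[\xi(q_1,\mu)\one\{q_1\ge\mu_*\}]$. This function is nonincreasing, and $\Psi(\mu_*)=1$. For $q$ in a short closed interval just above $\mu_*$, and $\mu$ near $\mu_*$, we have $\partial_\mu\xi=-1/(aq\mu)$. Hence
\begin{equation}\label{eq:slope}
|\Psi(\mu)-1|\ge c|\mu-\mu_*|\qquad\text{for }\mu\in[\mu_*/2,1/4].
\end{equation}
Let $\Delta_i=q_i-\mu_*$ and $y_i=\xi(q_i,\mu_*)$. Since $0<\mu_*<1/4$, we have $\Pp(|\Delta_i|\le x)\le Cx$. So for every nonincreasing $h\ge0$,
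\begin{equation}\label{eq:prior}
\E\,h(|\Delta_i|)\le C\int_0^1h(x)\,dx .
\end{equation}

Define
\[
W_i=\max_{1\le n\le\rho T}\frac{|S_i(n)-np_i|}{\sqrt n},\qquad D_i=\sup_n(q_i-\qh_i(n))_+,\qquad H_i=L+W_i^2+TD_i^3 .
\]
Hoeffding's inequality on dyadic blocks gives $\Pp(W_i>v\mid p_i)\le CLe^{-v^2}$. With Lemma~\ref{lem:under}, this yields
\begin{equation}\label{eq:moments}
\E[W_i^4\mid p_i]\le C(\log L)^2,\qquad \Pp(D_i>x\mid p_i)\le\frac C{Tx^3},\qquad \E[H_i\mid p_i]\le CL .
\end{equation}

Let $\varepsilon_i(n)=|\qh_i(n)-q_i|$ and $\varepsilon_{i,k}=\varepsilon_i(n_{i,k-1})$. The map $p\mapsto p(1-p)$ is $1$-Lipschitz and symmetric about $1/2$. Pinsker's inequality therefore gives
\begin{equation}\label{eq:err}
\varepsilon_i(n)\le\big(W_i+\sqrt{\ell(s)}\big)/\sqrt n\qquad(1\le n\le\rho T).
\end{equation}
The rounding rule gives $\sum_ku_{i,k}\one\{n_{i,k-1}\le\nu\}\le(\nu+1+\Nmax)/N$ for all $\nu\ge0$. By \eqref{eq:ell} and \eqref{eq:err}, it follows that
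\begin{equation}\label{eq:count}
\sum_ku_{i,k}\one\{\varepsilon_{i,k}>\delta\}\le C(L+W_i^2)/\delta^2\qquad(0<\delta\le1).
\end{equation}

Let $Z$ be the supremum distance between the empirical distribution function of the $q_i$ and its expectation. Then $\Pp(Z>v)\le2e^{-2Mv^2}$ \citep{massart}. For $\mu\in[\mu_*/2,1/4]$, the functions $\xi(q,\mu)$ and $\xi(q,\mu)\one\{q\ge\mu_*\}$ have uniformly bounded variation in $q$. Their empirical averages are thus within $CZ$ of their means.

Choose $C_1$ with $H_i\le C_1T$ and $\E H_i\le C_1L$. The $H_i$ are independent, and $\E e^{H_i/(C_1T)}\le e^{2L/T}$. Since $M\ge T$, the event
\[
\G=\big\{Z\le\sqrt{L/T},\ \ \langle H_i\rangle\le4C_1L\big\}
\]
has probability at least $1-3T^{-2}$.

\paragraph{Step 2: A first bound on the price error.}
Let $e_k=|\mu_k-\mu_*|$. A large score error need not affect the price if the prompt is not being sampled. We capture this with
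\[
d_{i,k}=\begin{cases}\min\{\varepsilon_{i,k},\ u_{i,k}+D_i\},&\Delta_i\ge0,\\ \min\{u_{i,k},\ (\qh_{k,i}-\mu_*)_+\},&\Delta_i<0.\end{cases}
\]
In both cases $d_{i,k}\le\min\{\varepsilon_{i,k},u_{i,k}+D_i\}$. We claim that
\begin{equation}\label{eq:price}
e_k\le C\big(Z+\langle d_{i,k}\rangle\big),\qquad |u_{i,k}-y_i|\le C(d_{i,k}+e_k).
\end{equation}
Let $t=\max\{\mu_k,\mu_*/2\}$. Then $\xi(\qh_{k,i},t)\le u_{i,k}$, and \eqref{eq:xi} gives $\xi(q_i,t)\le C(u_{i,k}+D_i)$. With the Lipschitz property, this shows
\begin{equation}\label{eq:disc}
|\xi(\qh_{k,i},t)-\xi(q_i,t)|\le Cd_{i,k}\qquad\text{when }\Delta_i\ge0 .
\end{equation}
If $\mu_k\ge\mu_*$, prompts with $\Delta_i<0$ have $u_{i,k}\le Cd_{i,k}$ by \eqref{eq:xi}. Hence $1=\langle u_{i,k}\rangle\le\Psi(\mu_k)+C(Z+\langle d_{i,k}\rangle)$. If $\mu_k<\mu_*$, we discard those prompts and get $1\ge\Psi(t)-C(Z+\langle d_{i,k}\rangle)$, where $\mu_*-t\ge e_k/2$. In both cases \eqref{eq:slope} gives the first claim.

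The second claim is trivial if $\mu_k<\mu_*/2$. Otherwise it follows from \eqref{eq:disc} when $\Delta_i\ge0$. When $\Delta_i<0$, it follows from $y_i=0$ and $u_{i,k}\le C((\qh_{k,i}-\mu_*)_++e_k)$.

Next, for $0<\delta\le1$,
\begin{equation}\label{eq:weak}
\#\{k:d_{i,k}>\delta\}\le CH_i/\delta^3 .
\end{equation}
Indeed, if $\delta\ge2D_i$, each counted epoch has $u_{i,k}>\delta/2$ and $\varepsilon_{i,k}>\delta$, so \eqref{eq:count} applies. If $\delta<2D_i$, use $K\le8TD_i^3/\delta^3$. Now
\[
\sum_kd_{i,k}^3\le\int_0^13\delta^2\min\{K,CH_i\delta^{-3}\}\,d\delta\le CH_iL .
\]
By \eqref{eq:price} and Jensen's inequality,
\begin{equation}\label{eq:cube}
\sum_ke_k^3\le CL^2\qquad\text{on }\G .
\end{equation}

\paragraph{Step 3: Sharper bounds.}
The bound \eqref{eq:cube} is too weak to isolate the constant. It does show that prompts above the threshold are sampled steadily, and we use this to prove
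\begin{equation}\label{eq:sharp}
\E\Big[\one_\G\sum_kd_{i,k}^{9/4}\,\Big|\,p_i\Big]\le CL^{5/4}|\Delta_i|^{-3/4},\qquad
\E\Big[\one_\G\Big(\sum_kd_{i,k}\Big)^2\Big]\le CTL^{5/3}.
\end{equation}
Drop the index $i$ and work on $\G$. Call epoch $k$ \emph{irregular} if $\Delta>0$ and $\max\{e_k,D\}>\Delta/3$, and \emph{regular} otherwise. By \eqref{eq:cube}, the number of irregular epochs is at most
\[
b=\begin{cases}b_0:=\min\{K,\ CL^2|\Delta|^{-3}\},&D\le|\Delta|/3,\\ K,&D>|\Delta|/3.\end{cases}
\]
If $\Delta>0$, a regular epoch has $\qh_k-\mu_k\ge\Delta/3$, and so $u_k\ge c\Delta$. If $\Delta<0$, then $d_k>\delta$ forces $u_k>\delta$ and $\varepsilon_k>|\Delta|+\delta$. In both cases, \eqref{eq:count} shows that at most $CH/(|\Delta|\delta^2)$ regular epochs have $d_k>\delta$. Together with \eqref{eq:weak},
\[
\#\{k:d_k>\delta\}\le\min\Big\{b,\frac{CH}{\delta^3}\Big\}+\frac{CH}{\delta^2\max\{\delta,|\Delta|\}} .
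\]
Integrating against $\delta^{5/4}d\delta$ gives $\sum_kd_k^{9/4}\le C(b^{1/4}H^{3/4}+H|\Delta|^{-3/4})$. By \eqref{eq:moments}, $\E[b\mid p]\le CL^2|\Delta|^{-3}$. H\"older's inequality now gives the first bound in \eqref{eq:sharp}.

For the second bound, \eqref{eq:weak} shows that $d_k$ sums to at most $Cj^{2/3}H^{1/3}$ over any $j$ epochs. Put $\Delta_0=(L/T)^{1/3}$. We split $\sum_kd_k$ into four parts and bound the second moment of each on $\G$, using \eqref{eq:prior} and \eqref{eq:moments}.

(a) \emph{All epochs, when $|\Delta|\le\Delta_0$.} The contribution is at most $C\Delta_0K^{4/3}L^{2/3}\le CTL$.

(b) \emph{All epochs, when $\Delta<-\Delta_0$.} Here $\sum_kd_k\le C(L+W^2)/\Delta^2$ by \eqref{eq:count}. The contribution is at most $CL^2\Delta_0^{-3}=CTL$.

(c) \emph{Irregular epochs, when $\Delta>\Delta_0$.} The squared sum is at most $Cb^{4/3}H^{2/3}$. By H\"older's inequality, its mean given $p$ is at most
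\[
CL^{2/3}\Big(b_0^{4/3}+K^{4/3}\min\{1,T^{-1/3}\Delta^{-1}\}\Big).
\]
The two terms in parentheses have integrals $O(TL^{2/3})$ and $O(TL)$ over $\Delta\in(0,1)$. The contribution is at most $CTL^{5/3}$.

(d) \emph{Regular epochs, when $\Delta>\Delta_0$.} We first show that for $0\le n\le\rho T$,
\[
\varepsilon(n)\le C\big[(1+W)(n+1)^{-1/2}+m^{1/4}(n+1)^{-3/4}\big].
\]
This is trivial for $n=0$. For $s\ge\mu_*n/2$ it follows from \eqref{eq:ell} and \eqref{eq:err}. For $s<\mu_*n/2$, the inequality $\min\{p,1-p\}\ge\mu_*$ gives $W/\sqrt n\ge\mu_*/2$, and $\varepsilon(n)\le1/4$ suffices. The $j$th regular epoch starts with a count $n$ satisfying $n+1\ge c\Delta j$. Since $m\le T\Delta$, summing over $j\le K$ gives at most $C(1+W)\sqrt{T/\Delta}$. The contribution is at most $CTL\log L$.

This proves \eqref{eq:sharp}. By \eqref{eq:prior}, \eqref{eq:price} and Jensen's inequality, it implies
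\begin{equation}\label{eq:final}
\E\Big[\one_\G\sum_ke_k^{9/4}\Big]\le CL^{5/4},\qquad \E\big[\one_\G(\bar u_i-y_i)^2\big]\le CL^{5/3}/T .
\end{equation}

\paragraph{Step 4: Reduction to prompts below the threshold.}
Define the dual bound and the per-prompt gap by
\begin{align*}
\Lambda&=a\mu_*M+\sum_i[f(q_i,y_i)-a\mu_*y_i],\\
g_i(u)&=f(q_i,y_i)-f(q_i,u)-a\mu_*(y_i-u)\ge0 .
\end{align*}
Weak duality gives $\OPT\le\Lambda$. Let $\sigma_i=|q_ie^{-aq_iy_i}-\mu_*|$, which is zero when $0<y_i<\rho$. By \eqref{eq:round} and Taylor's theorem,
\begin{equation}\label{eq:decomp}
\frac{\Reg}M\le\langle g_i(\bar u_i)\rangle+\frac a{4T}
\le\frac aK\sum_k\big\langle\sigma_i|u_{i,k}-y_i|\big\rangle+C\big\langle(\bar u_i-y_i)^2\big\rangle+\frac a{4T}.
\end{equation}
The quadratic term is covered by \eqref{eq:final}, and $\G^c$ contributes $O(T^{-2})$. It remains to treat the linear term on $\G$.

\emph{Prompts with $y_i=\rho$.} These have $\Delta_i\ge c$. Suppose they occur with positive probability. Then the unimodal function $qe^{-a\rho q}-\mu_*$ has two simple positive roots. So $\{y_i=\rho,\ \sigma_i\le x\}$ confines $q_i$ to two subintervals of $[\mu_*,1/4]$ of length at most $Cx$. As $\pi$ is bounded on $[p_*,1-p_*]$, this event has probability at most $C\sqrt x$ and empirical frequency at most $C(\sqrt x+Z)$. In particular, $\E[\sigma_i^{-1/4};\,y_i=\rho]\le C$.

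If $u_{i,k}<\rho$, then $\qh_{k,i}e^{-a\rho\qh_{k,i}}<\mu_k$. Since $qe^{-a\rho q}$ is $1$-Lipschitz, $\sigma_i\le\varepsilon_{i,k}+e_k$. We deduce $\sigma_i\le C(d_{i,k}+e_k)$. This is immediate if $d_{i,k}=\varepsilon_{i,k}$. Otherwise $d_{i,k}\ge u_{i,k}$, and \eqref{eq:price} gives $\sigma_i\le\rho\le C(d_{i,k}+e_k)$. Using \eqref{eq:price} again, and considering the larger of $d_{i,k}$ and $e_k$,
\[
\sigma_i|u_{i,k}-y_i|\le C\sigma_i^{-1/4}d_{i,k}^{9/4}+Ce_k^2\one\{\sigma_i\le Ce_k\}.
\]
Summed over these prompts and divided by $M$, the last term is at most $Ce_k^2(\sqrt{e_k}+Z)\le C(e_k^{9/4}+Z^9)$. By \eqref{eq:sharp} and \eqref{eq:final}, these prompts contribute at most $CL^{5/4}/T$ in expectation.

\emph{Prompts with $y_i=0$.} Here $\sigma_i=\mu_*-q_i$. First consider epochs with $\qh_{k,i}\le\mu_*-\gamma\sigma_i$. Then $d_{i,k}=0$, so $u_{i,k}\le Ce_k$. Also $u_{i,k}>0$ requires $e_k>\gamma\sigma_i$. Thus $\sigma_iu_{i,k}\le C_\gamma e_k^2\one\{\sigma_i\le e_k/\gamma\}$. The fraction of prompts with $y_i=0$ and $\sigma_i\le e_k/\gamma$ is at most $C_\gamma(e_k+Z)$. As above, these epochs contribute at most $C_\gamma L^{5/4}/T$.

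All other epochs start with a count of at most
\[
\tau_i=\max\{n\le\rho T:\ \qh_i(n)>\mu_*-\gamma\sigma_i\},
\]
so their $u_{i,k}$ sum to at most $(\tau_i+1+\Nmax)/N$. We conclude that
\begin{equation}\label{eq:reduced}
\frac{\E\Reg}M\le\frac aT\,\E[\sigma_1\tau_1;\ q_1<\mu_*]+\frac{C_\gamma L^{5/3}}T .
\end{equation}

\paragraph{Step 5: The cost of rejecting a prompt.}
Consider $p=p_*-x$ with $x>0$; the case $p>1-p_*$ is symmetric. Then $\sigma=(1-2p_*)x+x^2$. Choose $x_\gamma>0$ so small that $x_\gamma\le\gamma\min\{p_*,1-2p_*\}$ and, for all distinct $t,t'$ within $2x_\gamma$ of $p_*$,
\begin{equation}\label{eq:local}
\Big|\frac{\pi(t)}{\pi(p_*)}-1\Big|\le\gamma,\qquad \Big|\frac{2\mu_*\kl(t,t')}{(t-t')^2}-1\Big|\le\gamma .
\end{equation}
Let $x\le x_\gamma$. Then $\sigma\le(1+\gamma)(1-2p_*)x$, so $\qh(n)>\mu_*-\gamma\sigma$ forces $\bar p>p_*-2\gamma x$.

Let $\tau'$ be the last $n$ with $|S(n)/n-p|>\gamma x$, or $0$ if there is none. By \eqref{eq:chernoff} and Pinsker's inequality,
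\[
\E[\tau'\mid p]\le\sum_{t\ge1}2e^{-2t\gamma^2x^2}\le(\gamma x)^{-2}.
\]
For $n>\max\{\tau',x^{-2}\}$ we have $s=S(n)$ and $p_*/2\le s/n\le p_*-(1-\gamma)x$. In particular $\ell(s)\le\log_+(Tx^3)+C\log L$. For such $n$, the event $\bar p>p_*-2\gamma x$ requires $n\kl(s/n,p_*-2\gamma x)\le\ell(s)$. The two arguments of $\kl$ differ by at least $(1-3\gamma)x$. By \eqref{eq:local},
\[
\E[\tau\mid p]\le\frac{(1+C\gamma)\,2\mu_*\log_+(Tx^3)+C_\gamma\log L}{x^2}.
\]
We use this for $1/T\le x\le x_\gamma$. For $x<1/T$ we have $\sigma\tau\le C$. For $x>x_\gamma$, \eqref{eq:err} gives $\tau\le C_\gamma(L+W^2)$. Integrating with \eqref{eq:integral},
\[
\E[\sigma\tau;\ p<p_*]\le(1+C\gamma)\,\pi(p_*)\,\mu_*(1-2p_*)\frac{L^2}3+C_\gamma L\log L .
\]
Add the symmetric case, substitute into \eqref{eq:reduced}, and note that $1-2p_*=\sqrt{1-4\mu_*}$. Letting $T\to\infty$ and then $\gamma\to0$ proves the upper bound.

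\paragraph{Step 6: The lower bound.}
We first show that $\Lambda$ is nearly attained. On $\G$, \eqref{eq:slope} and continuity give a price $t$ with $\sum_i\xi(q_i,t)=M$ and $|t-\mu_*|\le C\sqrt{L/T}$. By the optimality of $\xi(q_i,t)$ at price $t$,
\[
g_i(\xi(q_i,t))\le a(t-\mu_*)\big(y_i-\xi(q_i,t)\big)\le CL/T .
\]
The counts $\lfloor T\xi(q_i,t)\rfloor$ are feasible, so $\E[\Lambda-\OPT]\le CML/T$. Now take any policy, with final counts $n_i$. Since $\sum_in_i\le B$, we have $\Lambda-\ALG\ge\sum_ig_i(n_i/T)$. Therefore
\begin{equation}\label{eq:lower}
\E\Reg\ge\sum_i\E\,g_i(n_i/T)-CML/T .
\end{equation}

Fix $i$. Let $\Pp_p$ and $\E_p$ be conditional on $p_i=p$, and put $R(p)=\E_p\,g_i(n_i/T)$. The other prompts are independent of $p_i$ and act as external randomization. The change-of-measure inequality \citep[Lemma~1]{kcg} states that for each event $A$ determined by the policy's history,
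\begin{equation}\label{eq:com}
\E_p[n_i]\,\kl(p,p')\ge\kl\big(\Pp_p(A),\Pp_{p'}(A)\big)\ge\Pp_p(A)\log\frac1{\Pp_{p'}(A)}-\log2 .
\end{equation}
For $LT^{-1/3}\le x\le x_\gamma$, take $p=p_*-x$ and $p'=p_*+\gamma x$. We claim that for large $T$, uniformly in $x$ and in the policy,
\begin{equation}\label{eq:pair}
R(p)+\gamma R(p')\ge\frac{1-\gamma}{(1+\gamma)^3}\cdot\frac{2a\mu_*(1-2p_*)}{Tx}\big(\log(Tx^3)-3\log L\big).
\end{equation}
Since $f(q,u)\le aqu$, we have $R(p)\ge a(1-2p_*)x\,\E_p[n_i]/T$. At $p'$, the demand $y'=\xi(p'(1-p'),\mu_*)$ is at least $c\gamma x$, and strong concavity gives $g_i(u)\ge c(u-y')^2$. With $A=\{n_i\le Ty'/2\}$, it follows that $R(p')\ge c\gamma^2x^2\Pp_{p'}(A)$.

These two bounds prove \eqref{eq:pair} if $\E_p[n_i]\ge L/x^2$, or if $\Pp_{p'}(A)\ge L^2/(Tx^3)$. In the remaining case, Markov's inequality gives $\Pp_p(A^c)\le C_\gamma L/(Tx^3)\le\gamma$. Then \eqref{eq:com} yields
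\[
\E_p[n_i]\,\kl(p,p')\ge(1-\gamma)\big(\log(Tx^3)-3\log L\big).
\]
By \eqref{eq:local}, $\kl(p,p')\le(1+\gamma)^3x^2/(2\mu_*)$, and \eqref{eq:pair} follows.

Integrate \eqref{eq:pair} over $x$; the factor $\gamma$ on the left is the Jacobian of $x\mapsto p'$. By \eqref{eq:integral} and \eqref{eq:local},
\[
\int_0^{1/2}R(p)\pi(p)\,dp\ge(1-C\gamma)\,\pi(p_*)\,\frac{a\mu_*(1-2p_*)L^2}{3T}-\frac{C_\gamma L\log L}T .
\]
The same argument applies on $(1/2,1)$. Substitute both bounds into \eqref{eq:lower}, and let $T\to\infty$ and then $\gamma\to0$. \qed

\section{Proof of Theorem~\ref{thm:path}}
\paragraph{Step 1: Reduction to single epochs.}
The derivative $f'(q,u)=aqe^{-aqu}$ with respect to $u$ is $a$-Lipschitz in $q$. Let $q_i^\circ$ be the midpoint of $I_i$. Any schedule that gives prompt $i$ a total of $Tu$ rollouts then earns from it an amount within $au\omega_i/2$ of $f(q_i^\circ,u)$. Let $Tv_i$ be the totals of an optimal schedule. By \eqref{eq:round} and concavity,
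\[
\Reg\le\frac{aM}{4T}+\frac a2\sum_i\omega_i(v_i+\bar u_i)+\frac1K\sum_{i,k}\big[f(q_i^\circ,v_i)-f(q_i^\circ,u_{i,k})\big].
\]
Replacing $q_i^\circ$ by $\qt_{k,i}$ changes a bracket by at most $a\omega_i(v_i+u_{i,k})/2$. Let $P=\{u\in[0,\rho]^M:\sum_iu_i\le M\}$. Every $u\in P$ has $\sum_i\omega_iu_i\le M\Omega$, so the terms involving $\omega_i$ total at most $2aM\Omega$.

The vector $(u_{i,k})_i$ maximizes $\sum_if(\qh_{k,i},u_i)$ over $P$. Hence $\sum_if'(\qh_{k,i},u_{i,k})(v_i-u_{i,k})\le0$. It follows that
\begin{equation}\label{eq:path}
\frac{\Reg}M\le\frac a{4T}+2a\Omega+\frac1{KM}\sum_{i,k}\Gamma_{i,k},
\end{equation}
where, without indices, $\Gamma=f(\qt,v)-f(\qt,u)-f'(\qh,u)(v-u)$.

\paragraph{Step 2: The pathwise bound.}
Taylor's theorem gives
\[
\Gamma\le a|\qh-\qt|\,|v-u|-\tfrac12a^2\qt^2e^{-a\rho/4}(v-u)^2 .
\]
Using $|v-u|\le\rho$, or maximizing over $|v-u|$, gives the two bounds in part (i). If $\qh\ge\qt$, we also have $f(\qt,v)\le f(\qh,v)\le f(\qh,u)+f'(\qh,u)(v-u)$. Hence
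\begin{equation}\label{eq:over}
\Gamma\le f(\qh,u)-f(\qt,u)\le a(\qh-\qt)u\qquad\text{when }\qh\ge\qt .
\end{equation}

\paragraph{Step 3: Learned scores.}
In this step, constants depend only on $a,N,\Nmax$. Fix a prompt, write $I=[q^-,q^+]$, and let $\qt_k$ be the point of $I$ nearest to $\qh_k$. By \eqref{eq:path}, it suffices to show $K^{-1}\E\sum_k\Gamma_k\le C/m$. Epochs with $\qh_k\in I$ have $\Gamma_k\le0$.

For epochs with $\qh_k<q^-$, apply Lemma~\ref{lem:under} with $p=\min\{p^-,1-p^+\}$. It gives
\[
\E\sup_n\big(1-\qh(n)/q^-\big)_+^2\le\int_0^12z\min\{1,C/(Tz^3)\}\,dz\le C/m .
\]
The quadratic bound on $\Gamma$ covers these epochs.

Epochs with $\qh_k>q^+$ occur only if $1/2\notin[p^-,p^+]$. By symmetry assume $p:=p^+<1/2$, so that $q^+=p(1-p)\ge p/2$. Generate the $j$th reward by comparing an independent uniform variable $V_j$ with the current success probability. Then $s\le S(n):=\#\{j\le n:V_j\le p\}$. The inequality $\kl(r,t)\ge(t-r)^2/(2t)$ for $r\le t$ implies $n\bar p\le s+\sqrt{2s\ell(s)}+2\ell(s)$. By \eqref{eq:ell}, and since $\ell(s)=0$ for $s\ge m$,
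\[
n\,(\qh(n)-q^+)_+\le|S(n)-np|+C\min\{(mS(n))^{1/4},\sqrt m\}+4L .
\]

If $np\ge m$, then $(\qh(n)/q^+-1)_+\le2|S(n)/(np)-1|+C/\sqrt m$. Doob's $L^2$ inequality for the reversed martingale $S(n)/n$ gives $\E\sup_{n\ge m/p}(S(n)/(np)-1)^2\le4/m$. The quadratic bound again covers the epochs that start at such counts.

If $np<m$, use \eqref{eq:over}. The $u_k$ of the epochs that start at a given count sum to at most $\rho+1$. By Jensen's inequality, these epochs add at most
\[
C+C\sum_{1\le n\le\rho T,\ np<m}\frac{(mnp)^{1/4}+L}{n}\le C(\sqrt m+L^2)
\]
to $\E\sum_k\Gamma_k$. Dividing by $K$ gives $O(T^{-2/3})$. \qed

\section{Proof of Proposition~\ref{prop:mean}}
Along each reward stream, the posterior-mean score is positive and converges almost surely to $q_i>0$. So there is $c_1>0$ such that the score stays above $c_1$ forever with probability greater than $1/\rho$. With probability tending to one, more than $M/\rho$ prompts have this property. On that event $\mu_k>c_2:=c_1e^{-a\rho/4}$ for all $k$, because otherwise each of these prompts would demand $\rho$.

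Fix an integer $n_0\ge1/c_2$. With a positive probability independent of $T$, prompt $i$ has $q_i\ge(\mu_*+1/4)/2$ and its first $n_0+\Nmax$ rewards are zero. Once its count reaches $n_0$, its score is below $c_2$. On the event above it is never sampled again, so $g_i(n_{i,K}/T)\ge c$ for large $T$. Inequality \eqref{eq:lower} completes the proof. \qed

\section{Proof of Lemma~\ref{lem:under}}\label{app:lemma}
We may assume $p>0$ and $T\ge27$. Suppose $\qh(n)<(1-z)p(1-p)$, and put $p_1=(1-z)p$. Then $n\ge1$ and $r:=s/n\le\bar p<p_1$. Hence $n\kl(r,p_1)>\ell(s)\ge\ell(np)$. The difference $\kl(r,p)-\kl(r,p_1)$ is affine and decreasing in $r$, so it is at least $\kl(p_1,p)\ge z^2p/2$. Therefore
\begin{equation}\label{eq:event}
r\le p,\qquad n\kl(r,p)\ge\ell(np)+z^2np/2 .
\end{equation}
Generate the rewards from independent uniform variables $V_j$. There are at least $\#\{j\le n:V_j\le p\}$ successes and at least $\#\{j\le n:V_j>1-p\}$ failures. Condition \eqref{eq:event} is preserved when $r$ decreases. At the cost of a factor $2$, we may thus take $r$ to be the running mean of independent Bernoulli$(p)$ variables.

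Since $\kl(r,p)\le2p$ for $r\le p$, and $\ell(1)>2$, condition \eqref{eq:event} requires $np>1$. For $j\ge0$, consider the block $e^j\le np\le e^{j+1}$, and put $h=\ell(e^{j+1})+z^2e^j/2$. Cover this range of $n$ by $\lceil h\rceil$ intervals $[t,te^{1/h}]$. By \eqref{eq:chernoff}, the probability that \eqref{eq:event} occurs in a given interval is at most $\exp(-he^{-1/h})\le e^{1-h}$. So the block has probability at most $e(1+h)e^{-h}$.

The definition of $\ell$ gives
\[
(1+\ell(s))e^{-\ell(s)}\le\frac{1+5w/2}{1+w}\,e^{-3w/2}\le\frac52\cdot\frac{(s+1)^{3/2}}{T}.
\]
Summing over the blocks, the probability in the lemma is at most
\[
\frac CT\sum_{j\ge0}e^{3j/2}\big(1+z^2e^j/2\big)\exp\big(-z^2e^j/2\big)\le\frac C{Tz^3}.
\]
\qed

\end{document}
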